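# COMPACT GEODESIC SURFACES OF FINITE MINKOWSKI DIMENSION HAVE TRACE-CLASS DISTANCE OPERATORS

Claude

*Autonomous unpublished manuscript*

*Every geodesic metric of finite upper Minkowski dimension on a compact surface is shown to be a difference of two squared Hilbert distances, and its distance operator is trace class for every probability measure. No smoothness is assumed: the result covers the Brownian sphere and compact subsets of subcritical Liouville quantum gravity.*

*MSC subject classifications:* Primary 51F99, 47B10, 62H20; secondary 05C10, 30L05, 60D05

*Keywords and phrases:* Distance covariance, negative type, planar metric, factorization norm, multidimensional scaling

The null limit theorem for distance covariance was first stated by Lyons (2013) in a form that requires a certain operator to be trace class. Jakobsen (2017, Remark 5.11) asked whether it always is. Lyons (2018) showed that it is in spaces of negative type, and built a counterexample from Paley graphs. Negative type is restrictive even for surfaces: it fails for every closed Riemannian surface that is not simply connected (Hjorth, Kokkendorff and Markvorsen, 2002). The same question, for squared distances, arises in multidimensional scaling. There it has a positive answer for round spheres, products of circles and metric graphs (Lim and Mémoli, 2022; see also Kroshnin, Stepanov and Trevisan, 2022), and a negative answer for $\mathbb{RP}^3$ (Ma and Stepanov, 2024). We show that on a surface, a weak bound on covering numbers is enough.

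**(i)** For a probability measure $\mu$ with finite first moment on a separable metric space $(\mathscr X,d)$, put $a_\mu(x):=\int d(x,y)\,d\mu(y)$ and $D(\mu):=\int a_\mu\,d\mu$. The **distance operator** $T_\mu$ on $L^2(\mu)$ has kernel
$$d_\mu(x,y):=d(x,y)-a_\mu(x)-a_\mu(y)+D(\mu).$$
Let $N(\epsilon)$ be the least number of closed $\epsilon$-balls that cover $\mathscr X$. The letter $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|_1$ is the trace norm.

Say that $\mathscr X$ has **genus at most $\kappa$** if the distance matrix of each finite subset is a limit of distance matrices of vertex sets in finite edge-weighted graphs embeddable in closed surfaces of Euler genus at most $\kappa$. By (ii) below, every geodesic metric space homeomorphic to a subset of such a surface has this property.

THEOREM 1. *Let $\mathscr X$ be a compact metric space of genus at most $\kappa$ and diameter $\Delta>0$. Suppose that*
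$$\Gamma:=(\kappa+1)\,\Delta\sum_{j\ge0}2^{-j/60}\log\big(2N(2^{-j}\Delta)\big)<\infty .$$

*(a) There are continuous maps $\phi,\psi:\mathscr X\to\ell^2$ with $\|\phi\|^2,\|\psi\|^2\le C\Gamma$ such that for all $x,y$,*
$$d(x,y)=\|\phi(x)-\phi(y)\|^2-\|\psi(x)-\psi(y)\|^2 .$$

*(b) For every Borel probability measure $\mu$, we have $\|T_\mu\|_1\le C\Gamma$ and $\operatorname{tr}T_\mu=-D(\mu)$.*

*(c) If $N(\epsilon)=O(\epsilon^{-\alpha})$ for some $\alpha>0$, then the $i$th largest absolute eigenvalue of $T_\mu$ is $O(i^{-1-1/(60\alpha)}\log i)$, uniformly in $\mu$.*

COROLLARY 2. *(a) Suppose that each of $\mathscr X,\mathscr Y$ either satisfies the hypotheses of Theorem 1 or is separable and of negative type. Let $\mu,\nu$ have finite first moments, and let $\theta_n$ be the empirical measure of $n$ independent samples from $\mu\times\nu$. Then the eigenvalues $\lambda_i$ of $T_\mu\otimes T_\nu$ are absolutely summable, $\sum_i\lambda_i=D(\mu)D(\nu)$, and*
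$$n\operatorname{dcov}(\theta_n)\Rightarrow\sum_i\lambda_iZ_i^2,$$
*where the $Z_i$ are independent standard normal variables.*

*(b) Under the hypotheses of Theorem 1, for every $\mu$, the multidimensional-scaling operator, whose kernel is $-d^2/2$ doubly centered, is trace class. Its eigenvalues $\lambda_i$ and orthonormal eigenfunctions $e_i$ satisfy $d(x,y)^2=\sum_i\lambda_i\big(e_i(x)-e_i(y)\big)^2$ for $(\mu\times\mu)$-a.e. $(x,y)$.*

Part (a) restores the original conclusion of Theorem 2.7 of Lyons (2013) for these spaces. It concerns the null distribution only; consistency of the test still depends on strong negative type.

Neither the genus hypothesis nor the covering hypothesis can be omitted.

PROPOSITION 3. *(a) There is a compact metric space with $N(\epsilon)=O(\epsilon^{-2})$ on which some $T_\mu$ is not trace class.*

*(b) There is a compact metric space of genus $0$ on which some $T_\mu$ is not trace class. Moreover, for infinitely many $n$, some $n$-point space of genus $0$ has $\|T_\mu\|_1\ge\Delta(\log\log n)/C$ with $\mu$ uniform.*

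For $n$-point spaces of genus $0$, Theorem 1 gives the upper bound $C\Delta\log n$, whereas Paley graphs have trace norm of order $\Delta\sqrt n$. We do not know the exact order in genus $0$. The exponent $1/60$ has not been optimized.

Here is the plan of the proof. However rough a disc may be, the distance functions of its points, restricted to the boundary, form an at most two-dimensional family. This gives a bounded contribution to the trace norm at each scale, which cannot be summed over infinitely many scales. The main step, Proposition 8, gains a power of the scale. Separators then transfer the gain to the whole surface.

**(ii)** Let $\mathscr X$ be a geodesic space homeomorphic to a subset of a closed surface, and let $A\subseteq\mathscr X$ be finite. We build a finite graph in $\mathscr X$ whose edges are geodesic segments, starting with the vertex set $A$ and treating the pairs of $A$ one at a time.

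Follow a geodesic joining the current pair. When it first meets an existing edge, replace its portion between the first and last visits to that edge by the corresponding subsegment of the edge. This preserves length. Continue from the last visit with the remaining edges. After finitely many steps, the geodesic consists of finitely many subsegments of old edges and finitely many arcs whose interiors avoid the old graph. Add it, subdividing where necessary. The final graph is drawn in the surface and realizes all distances in $A$.

Thus Theorem 1 applies to every compact subset of finite upper Minkowski dimension in such a space. The Brownian sphere is a.s. an example, being a geodesic sphere that is a Hölder image of $[0,1]$ (Le Gall, 2007; Le Gall and Paulin, 2008). So is every compact subset of the plane with a subcritical Liouville quantum gravity metric, which is geodesic and locally bi-Hölder equivalent to the euclidean metric (Dubédat et al., 2020; Gwynne and Miller, 2021).

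**(iii)** The **factorization norm** $\gamma(M)$ of a real matrix $M$ is the infimum of $\sup_i\|\xi_i\|\cdot\sup_j\|\zeta_j\|$ over representations $M(i,j)=\langle\xi_i,\zeta_j\rangle$ in a Hilbert space. We use three standard properties.

- (F1) $\gamma$ is a norm, and it does not increase when columns are repeated or deleted. If each row of $M'$ is a signed sum of at most $t$ rows of $M$, then $\gamma(M')\le t\gamma(M)$.
- (F2) $\gamma(M)$ is at most the supremum of the euclidean norms of the columns. The same holds for rows.
- (F3) Let $M=\sum_vM_v$, where $M_v$ is supported on a rectangle $I_v\times J_v$. If each row lies in at most $a$ of the $I_v$ and each column in at most $b$ of the $J_v$, then $\gamma(M)\le\sqrt{ab}\,\max_v\gamma(M_v)$.

For (F2), take the vectors on one side to be orthonormal. For (F3), take the orthogonal sum of factorizations.

Given a family $\mathscr U$ of functions on a set $V$ and a set $R\subseteq V\times V$, write $\gamma(R)$ for the norm of the matrix $\big(u(x)-u(x')\big)$ with rows $(x,x')\in R$ and columns $u\in\mathscr U$. The next lemma uses the greedy spanner of Althöfer et al. (1993).

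LEMMA 4. *If $|V|\le n$, then there is a set $R'$ of pairs from $R$, possibly reversed, with distinct first coordinates and with $\gamma(R)\le C\log(2n)\,\gamma(R')$.*

PROOF. Let $t:=\lceil\log_2n\rceil+1$. Examine the pairs in turn, keeping a pair as an edge unless its ends are already joined by a path of at most $2t$ edges. The resulting graph has no cycle of length at most $2t+1$, so a subgraph of minimum degree at least $3$ would have more than $2^t>n$ vertices. Hence we may repeatedly remove vertices of degree at most $2$, which orients the edges with all outdegrees at most $2$. Split the edges into two sets, each with distinct first coordinates, and let $R'$ be the one with larger norm. Now use (F1). $\square$

**(iv)** Consider a triangulation of the closed disc with unit edge lengths. Let $k$ be a power of $2$ that is at least the length of the boundary. Label the boundary vertices in cyclic order by $\mathbb Z/k\mathbb Z$, repeating the last vertex as needed. The **profile** of a vertex $x$ is
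$$f_x(p):=d(x,p)-d(x,0)\qquad(p\in\mathbb Z/k\mathbb Z).$$
We extend all functions on $\mathbb Z/k\mathbb Z$ linearly to the circle $\mathbb R/k\mathbb Z$. Let $\mathscr F$ be the set of profiles. They are $1$-Lipschitz and take integer values at integers.

A difference $h$ of two profiles is **unimodal**: there are no distinct, cyclically ordered $p_1,p_2,p_3,p_4$ with
$$\min\{h(p_1),h(p_3)\}>\max\{h(p_2),h(p_4)\}.\tag{1}$$
Indeed, $d(x,\cdot)-d(y,\cdot)$ does not decrease along a geodesic to $y$ and does not increase along a geodesic to $x$. Hence the set of vertices where it exceeds a given level is connected, and so is the complement. Disjoint connected sets cannot alternate on the boundary of a disc. This observation is that of Li and Parter (2019). It implies that the total variation of $h$ is $2(\max h-\min h)$.

Put $\rho(f,g):=\max(f-g)-\min(f-g)$, so that $\|f-g\|_\infty\le\rho(f,g)$ on $\mathscr F$. For a power of two $m\in[2,k]$, let $P_m$ be the grid of the $m$ multiples of $k/m$. Define $\rho_m$ in the same way as $\rho$, using only the points of $P_m$. For $\mathscr A\subseteq\mathscr F$, let $|\mathscr A|_m$ be the number of distinct restrictions of its members to $P_m$.

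The following lemma refines the bound $|\mathscr F|\le Ck^2$ of Fredslund-Hansen, Mozes and Weimann (2026). Quadratic bounds for such weakly separated families go back to Leclerc and Zelevinsky (1998).

LEMMA 5. *For every $\mathscr A\subseteq\mathscr F$, we have $|\mathscr A|\le|\mathscr A|_m+Ck^2/m$. If $\mathscr A$ has $\rho_m$-diameter at most $r$, where $r\ge1$, then $|\mathscr A|_m\le Cmr^2$.*

PROOF. Let $P\ni0$ be a set of at least three integer points, and let $a,p,b$ be consecutive in $P$, with $p\ne0$. We bound the number of restrictions lost when $p$ is deleted. Group the members of $\mathscr A$ by their restrictions to $P\setminus\{p\}$. To each group associate the number $\tau:=f(b)-f(a)$ and the interval spanned by its values of $f(p)-f(a)$. The loss is at most the total length of these intervals.

Two groups with the same $\tau$ have intervals with disjoint interiors. To see this, shift all functions to vanish at $a$. At some $q\in P\setminus\{a,p,b\}$, one group, say the first, has a larger value than the other. If the interiors met, we could choose $f$ in the first group and $g$ in the second with $f(p)>g(p)$. Then $f-g$ would vanish at $a,b$ and be positive at $p,q$, contrary to (1).

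It follows that each of the $m'$ deletions leading from $P_{2m'}$ to $P_{m'}$ loses at most $C(k/m')^2$ restrictions. Summing over powers of two $m'\ge m$ gives the first assertion. For the second, pass from $P_m$ to $P_2$. Each deletion loses at most $r(r+1)$ restrictions, and at most $r+1$ remain. $\square$

Next we show that balls of profiles are large. This is analogous to the packing lemma for line arrangements in Welzl (1992).

LEMMA 6. *Suppose that $f_x$ has $\rho$-distance greater than $s$ from the profile of every boundary vertex. Then at least $s^2/32$ profiles lie within distance $s$ of $f_x$.*

PROOF. We may assume $s\ge2$. Join a new vertex $\infty$ to the boundary to obtain a triangulated sphere. Profiles of adjacent vertices are at distance at most $2$. Thus, for each even $t\in[2,s]$, the set $\{z\,;\ \rho(f_z,f_x)\in\{t-1,t\}\}$ separates $x$ from $\infty$. Let $Z$ be a minimal separating subset of it.

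The set $Z$ is connected. Otherwise, split it into nonempty parts $Z_1,Z_2$ with no edge between them, and let $W$ be the component of $x$ in the complement of $Z$. Each triangle has an even number of edges joining $W$ to $Z_1$, and hence so does each closed walk. By minimality, however, we can go from $x$ to $\infty$ meeting $Z$ at just one point, in $Z_1$, and return meeting it at just one point, in $Z_2$. This closed walk has exactly one such edge.

Choose $z\in Z$ and boundary vertices $p,q$ with
$$f_z(p)-f_z(q)\ge f_x(p)-f_x(q)+t-1 .$$
The quantity $f_v(p)-f_v(q)$ does not increase as $v$ moves along a geodesic from $x$ to $p$, and this geodesic meets $Z$. It therefore varies by at least $t-1$ on $Z$, in steps of at most $2$. So $Z$ carries at least $t/2$ profiles. Different values of $t$ give different profiles, and summing over $t$ completes the proof. $\square$

COROLLARY 7. *Let $1\le s\le k$ and $K:=k/s$. Let $\mathscr S\subseteq\mathscr F$ be $s$-separated in $\rho$. If $\mathscr S$ is covered by $L$ sets of $\rho_m$-diameter at most $r$, where $r\ge s$, then*
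$$|\mathscr S|\le C\big(K+K^2/m+Lm(r/s)^2\big).$$
*In particular, $|\mathscr S|\le CK^2$ always.*

PROOF. At most $CK$ members of $\mathscr S$ are within $s/3$ of the profile of a boundary vertex. The balls of radius $s/3$ about the others are disjoint, and each has at least $s^2/C$ elements by Lemma 6. Their union has at most $C(Lmr^2+k^2/m)$ elements by Lemma 5. For the last assertion, take $m=2$, $L=1$ and $r=k$. $\square$

**(v)** We come to the main estimate. For $c:\mathbb Z/k\mathbb Z\to\mathbb R$, define
$$u_c(f):=\min_p\big(f(p)+c(p)\big).$$
For a closed arc $J$, let $u_{c,J}(f)$ be the minimum over $p\in J$ only. Note that
$$\min_J(f-g)\le u_{c,J}(f)-u_{c,J}(g)\le\max_J(f-g).\tag{2}$$

PROPOSITION 8. *Let $1\le s\le k$, and let $\mathscr S\subseteq\mathscr F$ be $s$-separated. For each $f\in\mathscr S$, let $f^*\in\mathscr F$ satisfy $\rho(f,f^*)\le5s$. Then the matrix $M(f,c):=u_c(f)-u_c(f^*)$, whose columns are indexed by all functions $c$, satisfies*
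$$\gamma(M)\le Ck\,(s/k)^{1/50}.$$

PROOF. Let $K:=k/s$. Corollary 7 and (F2) give $\gamma(M)\le Ck$, so we may assume that $K$ is large. Put
$$\eta:=K^{-1/50},\qquad w:=\eta s,\qquad r:=s/\eta^2 .$$
Let $m_0$ and $m$ be the least powers of $2$ that are at least $\eta^{-2}$ and $\eta^{-10}$, respectively. Then $4\le m_0\le m\le k$. We must show that $\gamma(M)\le C\eta k$.

Call a matrix with rows indexed by $\mathscr S$ **negligible** if its entries are at most $Cs$ in absolute value and, in each column, all but $C\eta^2K^2$ of them are at most $Cw$ in absolute value. By (F2), a negligible matrix has norm at most $C\eta k$.

Using a maximal $r$-separated subset of $\mathscr S$ as centers, partition $\mathscr S$ into at most $C(k/r)^2=C\eta^4K^2$ **cells** of radius at most $r$. For a cell $B$, the set $\widehat B:=\{f,f^*\,;\ f\in B\}$ has diameter at most $Cr$. The grid $P_m$ divides the circle into $m$ closed **basic arcs**. For each $B$ and $c$, choose a basic arc $J(B,c)$ on which $c$ plus the center of $B$ attains its minimum. Define
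$$M'(f,c):=u_{c,J(B,c)}(f)-u_{c,J(B,c)}(f^*)\qquad(f\in B).$$
The entries of $M$ and $M'$ are at most $5s$ in absolute value.

*Step 1: $M-M'$ is negligible.* Fix $c$. Suppose that $|M(f,c)-M'(f,c)|>w$, where $f\in B$, and put $J:=J(B,c)$. The function
$$u_{c,J}-u_c=\max_{J'\text{ basic}}\,(u_{c,J}-u_{c,J'})$$
takes values in $[0,Cr]$ on $\widehat B$, and its values at $f$ and $f^*$ differ by more than $w$. Rename these two profiles $f^+,f^-$ so that the value at $f^+$ is the larger one, and let $J'$ attain the maximum there. Then $J'\ne J$, and $H:=u_{c,J}-u_{c,J'}$ satisfies
$$H(f^-)<t<H(f^+)\tag{3}$$
for some $t\in w\mathbb Z$ with $|t|\le Cr$. There are at most $Cm^2\eta^{-3}$ possible triples $(J,J',t)$. Fix one, and let $\mathscr E$ be the set of $f\in\mathscr S$ that give rise to it.

For each $f\in\mathscr E$, subtract the constant $u_{c,J}(f)$ from both $f$ and $f^*$. This affects neither $H$ nor $\rho_m$ nor (1). Now
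$$|u_{c,J}(f^\pm)|\le5s,\qquad|u_{c,J'}(f^\pm)+t|\le15s .$$
Given $f,g\in\mathscr E$, put $h:=f-g$, $h_1:=f^+-g^-$ and $h_2:=f^--g^+$. Then $\|h_i-h\|_\infty\le10s$. By the intermediate value theorem, the middle term of (2) is a value of the difference on the arc. Together with (3), this gives $p_1,p_2\in J$ and $q_1,q_2\in J'$ with
$$h_1(p_1)>h_1(q_1),\qquad h_2(p_2)<h_2(q_2),\tag{4}$$
all four values lying in $[-30s,30s]$.

Removing the interiors of $J$ and $J'$ leaves two closed arcs $G_1,G_2$, one of which may be a single point. Call a point high if $h>40s$ there, and low if $h<-40s$ there. Applying (1) to $h_1$, with $p_1,q_1$ as two of the four points, shows that $G_1$ and $G_2$ cannot both contain high points, and cannot both contain low points.

Nor can one $G_i$ contain both a high point and a low point. Traverse $G_i$ from $J$ to $J'$. If the low point comes first, then $p_1$, the low point, the high point and $q_1$ violate (1) for $h_1$, by (4). If the high point comes first, the same happens for $h_2$ with $p_2,q_2$.

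Let $\sigma:=1$ on $G_1$ and $\sigma:=-1$ on $G_2$. We have shown that either $\sigma h\ge-40s$ on all of $P_m$, or $\sigma h\le40s$ on all of $P_m$. With $\ell(f):=\sum_{p\in P_m}\sigma(p)f(p)$, it follows that
$$\max_{P_m}|f-g|\le|\ell(f)-\ell(g)|+40ms\qquad(f,g\in\mathscr E).$$
The values of $\ell$ on $\mathscr E$ lie in an interval of length $Cmk$. Hence $\mathscr E$ is covered by $CK$ sets of $\rho_m$-diameter at most $Cms$.

Take the union over all triples, and apply Corollary 7 with the grid $P_{m_0}\subseteq P_m$. The number of $f$ with $|M(f,c)-M'(f,c)|>w$ is at most
$$C\big(K+K^2/m_0+Km^2\eta^{-3}\cdot m_0m^2\big)\le C\big(\eta^2K^2+\eta^{-45}K\big)\le C\eta^2K^2 .$$

*Step 2: few rows lie in rough cells.* Call $B$ **rough** if there are $f,g\in\widehat B$ and a basic arc $J$ such that $\max_J(f-g)$ exceeds both endpoint values of $f-g$ by more than $w$.

Put $w_i:=2^{-i/4}w/10$, so that $\sum_{i\ge0}w_i<w$. If $B$ is rough, repeated bisection of $J$ yields a dyadic subarc $I=[a,b]$, of some length $|I|=2^{-i}k/m\ge2$, whose midpoint $p$ satisfies
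$$(f-g)(p)>\max\{(f-g)(a),(f-g)(b)\}+w_i .\tag{5}$$
Choose such $f,g,I$ for each rough cell. The **type** of the cell consists of $I$ and the integer parts of $(f(p)-f(a))/w_i$ and $(f(p)-f(b))/w_i$. Since (5) forces $w_i<|I|$, the number of types is at most
$$C\sum_{i\ge0}m2^i\Big(\frac{2^{-i}k}{mw_i}\Big)^2\le\frac{Ck^2}{mw^2}\le C\eta^8K^2 .$$

Let $(f,g)$ and $(\tilde f,\tilde g)$ come from cells of the same type, and put $e:=f-\tilde f$. Then $e(a)$ and $e(b)$ are within $w_i$ of $e(p)$. So $f-\tilde g=e+(\tilde f-\tilde g)$ is larger at $p$ than at $a$ and $b$. By (1), its values outside $I$ do not exceed the larger of its values at $a$ and $b$. Therefore $e\le e(p)+Cr$ outside the interior of $I$. By symmetry, $e\ge e(p)-Cr$ there, whence $\rho_m(f,\tilde f)\le Cr$.

Thus the union of the rough cells of any one type has $\rho_m$-diameter at most $Cr$. By Corollary 7 with the grid $P_{m_0}$, the rough cells contain at most
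$$C\big(K+K^2/m_0+\eta^8K^2\cdot m_0\eta^{-4}\big)\le C\eta^2K^2$$
rows. The part of $M'$ in these rows is negligible.

*Step 3: the remaining cells.* Let $B$ be a cell that is not rough. For a basic arc $J=[a,b]$, write $\tau_J(f):=f(b)-f(a)$. Fix $c$, take $J=J(B,c)$, and put $v(f):=u_{c,J}(f)-f(a)$. Since $B$ is not rough, (2) gives
$$|v(f)-v(g)|\le|\tau_J(f)-\tau_J(g)|+w\qquad(f,g\in\widehat B).$$
Hence the $1$-Lipschitz function $\omega(t):=\min_{g\in\widehat B}\big(v(g)+|t-\tau_J(g)|\big)$ satisfies $|v-\omega\circ\tau_J|\le w$ on $\widehat B$. Up to an error of at most $2w$, the entry $M'(f,c)$ therefore equals
$$(f-f^*)(a)+\int_{\tau_J(f^*)}^{\tau_J(f)}\omega'(t)\,dt .\tag{6}$$
For fixed $B$, the objects $a,J,\omega$ depend only on the column. We factor the two terms separately, using the fact that $f-f^*$ has total variation at most $10s$.

For the first term, assign to $f$ the vector of increments of $f-f^*$ over all dyadic arcs of lengths $k/2,k/4,\dots,k/m$. Its norm is at most $10s\sqrt{\log_2m}$, and $(f-f^*)(a)$ is the sum of at most $\log_2m$ of its coordinates, determined by $a$. So this term has factorization norm at most $10s\log_2m$.

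For the second, use the orthogonal sum of copies of $L^2(\mathbb R)$ indexed by the basic arcs. Assign to $f$ the vector whose component at $J'$ is the signed indicator of the interval from $\tau_{J'}(f^*)$ to $\tau_{J'}(f)$. Its squared norm is at most $10s$. Assign to $c$ the vector whose only nonzero component, at $J(B,c)$, is $\omega'$ restricted to the convex hull of $\tau_J(\widehat B)$. Its squared norm is at most $Cr$. So this term has factorization norm at most $C\sqrt{rs}$.

On each cell, then, (6) has norm at most $Cs/\eta$. By (F3), its norm over all these cells is at most $C\eta^2K\cdot s/\eta=C\eta k$. Extended by zero to the rough cells, it differs from $M$ by a negligible matrix. $\square$

**(vi)** We now allow all close pairs, first of profiles and then of vertices of a surface.

COROLLARY 9. *Let $1\le s\le k$ and $R:=\{(f,g)\in\mathscr F^2\,;\ \rho(f,g)\le s\}$. For the family of all functions $u_c$, we have $\gamma(R)\le Ck(s/k)^{1/60}$.*

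PROOF. Let $\mathscr S_j$ be a maximal $2^j$-separated subset of $\mathscr F$, so that $\mathscr S_0=\mathscr F$. Give each member of $\mathscr S_j$ a parent in $\mathscr S_{j+1}$ at distance at most $2^{j+1}$. Choose $i$ with $2^{i-1}<s\le2^i$.

Each row of $R$ telescopes into two child–parent rows at each level $j<i$ and one row for a pair in $\mathscr S_i$ at distance at most $5\cdot2^i$. Apply Proposition 8 to the former, and Lemma 4 followed by Proposition 8 to the latter. Since $|\mathscr S_i|\le C(k/s)^2$,
$$\gamma(R)\le Ck\sum_{j<i}(2^j/k)^{1/50}+Ck(s/k)^{1/50}\log(2k/s)\le Ck(s/k)^{1/60}.\qquad\square$$

LEMMA 10. *Let $G$ be a graph cellularly embedded in a closed surface, with integer edge lengths at least $3$. Let $Q$ be a subgraph with at least one edge, of total length at most $L$, whose complement in the surface is an open disc. Let $d_Q(x,y)$ be the least length of a walk from $x$ to $y$ that meets $Q$. For $1\le s\le L$, the matrix*
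$$\big(d_Q(x,y)-d_Q(x',y)\big),$$
*whose rows are the vertex pairs with $d(x,x')\le s$, has factorization norm at most $CL(s/L)^{1/60}$.*

PROOF. Subdivide the edges into unit edges. Inside each face, of boundary length $l$ say, draw $l$ concentric cycles of length $l$. Join corresponding vertices of successive cycles, beginning with the boundary walk. Add a diagonal in each quadrilateral, and join the innermost cycle to a central vertex. A path across the face either projects to the boundary walk without becoming longer, or passes through the center and has length greater than $l$. So we have a triangulation with unit edges in which $d$ and $d_Q$ are unchanged on the original vertices.

Cut along $Q$ to obtain a triangulated closed disc with metric $\tilde d$. Define profiles in this disc, with $k\in[2L,4L)$. Lifting a walk up to its first visit to $Q$ shows that
$$d_Q(x,y)=\tilde d(x,0)+u_c(f_x),\qquad c(p):=d(p,y).$$
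Here a vertex of $Q$ may be represented by any of its copies. For pairs with $\tilde d(x,x')\le s$, the first term contributes a matrix with constant rows and norm at most $s$, and $\rho(f_x,f_{x'})\le2s$. By Corollary 9, these pairs satisfy the required bound.

Mark at most $CL/s$ boundary vertices so that every boundary vertex is within $\tilde d$-distance $s$ of a marked one. Let $d(x,x')\le s$. If a geodesic from $x$ to $x'$ avoids $Q$, then $\tilde d(x,x')\le s$. Otherwise, break it at its first and last visits to $Q$, and move these to nearby marked vertices. The row $(x,x')$ becomes a sum of four rows already treated and one row for a pair of marked vertices at $d$-distance at most $3s$. Since $d_Q(\cdot,y)$ is $1$-Lipschitz, Lemma 4 and (F2) bound the norm of the rows of the last kind by $Cs\sqrt{L/s}\,\log(2L/s)$, which suffices. $\square$

**(vii)** To pass from $d_Q$ to $d$, we use separators made of shortest paths, as in Thorup (2004), together with the tree–cotree decomposition of Eppstein (2003).

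PROPOSITION 11. *Let $A$ be a metric space with at most $n$ points, genus at most $\kappa$ and diameter at most $\Delta$. For $s>0$, the matrix $\big(d(x,y)-d(x',y)\big)$, whose rows are the pairs with $d(x,x')\le s$ and whose columns are the points $y\in A$, has factorization norm at most*
$$C(\kappa+1)\,\Delta\,(s/\Delta)^{1/60}\log(2n).$$

PROOF. We may assume that $|A|\ge2$ and $s\le\Delta$. By continuity of $\gamma$ on matrices of a fixed size, and by scaling, we may also assume that $A$ lies in a graph of Euler genus at most $\kappa$, that $\Delta$ and the edge lengths are integers at least $3$, and that $s\ge1$. The approximation requires at most doubling $s$ and $\Delta$.

Keep only one geodesic between each two points of $A$, and embed their union cellularly in a closed surface of Euler genus at most $\kappa$. Fix $o\in A$. Every vertex is within $2\Delta$ of $o$, and every edge has length at most $\Delta$. In each face, add a vertex joined to every corner by an edge of length $2\Delta$. This changes no old distance and makes all faces triangles.

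Let $\mathscr T$ be a shortest-path tree rooted at $o$; its depth is at most $4\Delta$. Let $\mathscr T^*$ be a spanning tree of the dual graph that crosses no edge of $\mathscr T$. Let $\Lambda$ consist of the edges that are neither in $\mathscr T$ nor crossed by $\mathscr T^*$. Euler's formula gives $|\Lambda|\le\kappa$, and the complement of $\mathscr T\cup\Lambda$ is an open disc.

Assign each point of $A$ to an incident triangle. For a subtree $U$ of $\mathscr T^*$, let $A_U$ be the set of points assigned to its triangles. Let $E_U$ be the set of edges crossed by those edges of $\mathscr T^*$ that leave $U$.

Starting with $\mathscr T^*$, we repeatedly split subtrees by deleting an edge, stopping when $|A_U|\le3$. A tree with degrees at most $3$, node weights at most $3$ and total weight $W>3$ can be split into two parts of weight at most $2W/3+1$: cut off the heaviest branch at a centroid. Do this with the weight that counts $A_U$ if $|E_U|\le9$, and with the weight that counts $E_U$ otherwise. Then $|E_U|\le10$ always, and splits of the second kind never occur in consecutive generations. So there are at most $C\log(2n)$ generations.

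For $U\ne\mathscr T^*$ in this hierarchy, let $Q_U$ consist of $\Lambda$ and the paths of $\mathscr T$ from $o$ to the endpoints of $\Lambda\cup E_U$. Its length is positive and at most $C(\kappa+1)\Delta$. It is obtained from $\mathscr T\cup\Lambda$ by successively deleting pendant edges, so its complement is an open disc.

The edges that separate a triangle in $U$ from a triangle outside $U$ form a subgraph of $\mathscr T\cup\Lambda\cup E_U$ with all degrees even. This subgraph is the sum modulo $2$ of the fundamental cycles of its nontree edges, so its vertices lie in $Q_U$. Every path from $A\setminus A_U$ to $A_U$ meets one of these vertices. Hence
$$d(x,y)=d_{Q_U}(x,y)\qquad(x\in A\setminus A_U,\ y\in A_U).$$

Let $R_U$ be the set of rows $(x,x')$ with neither point in $A_U$, but with at least one point assigned to the parent of $U$. By Lemma 10, our matrix has norm at most $C(\kappa+1)\Delta(s/\Delta)^{1/60}$ on each rectangle $R_U\times A_U$. These rectangles are disjoint, and each row and each column belongs to at most $C\log(2n)$ of them. So (F3) gives the required bound on their union.

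In any remaining entry, $y$ is assigned to the same terminal subtree as $x$ or $x'$. There are at most six such entries in each row, each at most $s$ in absolute value, and (F2) applies to them. $\square$

**(viii)** PROOF OF THEOREM 1. Put $\epsilon_j:=2^{-j}\Delta$. Let $A_j$ be the set of centers of a smallest cover by closed $\epsilon_j$-balls; thus $A_0$ is a single point. Let $\big(\pi_j(\cdot,v)\big)_{v\in A_j}$ be a continuous partition of unity subordinate to the open balls of radius $2\epsilon_j$. Define
$$d_j(x,y):=\sum_{v,z\in A_j}\pi_j(x,v)\,\pi_j(y,z)\,d(v,z).$$
Then $d_0=0$ and $d_j\to d$ uniformly. Also,
$$\begin{aligned}(d_j-d_{j-1})(x,y)={}&\sum_{v,v',z}\pi_j(x,v)\pi_{j-1}(x,v')\pi_j(y,z)\big[d(v,z)-d(v',z)\big]\\&+\sum_{v',z,z'}\pi_{j-1}(x,v')\pi_j(y,z)\pi_{j-1}(y,z')\big[d(v',z)-d(v',z')\big].\end{aligned}$$
Only pairs $(v,v')$ and $(z,z')$ at distance at most $6\epsilon_j$ contribute. Apply Proposition 11 to $A_j\cup A_{j-1}$, and average the resulting vectors with the displayed weights. This yields continuous maps $\xi_j,\zeta_j$ into a euclidean space with
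$$(d_j-d_{j-1})(x,y)=\langle\xi_j(x),\zeta_j(y)\rangle,\qquad\|\xi_j\|^2,\|\zeta_j\|^2\le C(\kappa+1)\Delta\,2^{-j/60}\log\big(2N(\epsilon_j)\big).$$
The orthogonal sums $\xi:=\bigoplus_j\xi_j$ and $\zeta:=\bigoplus_j\zeta_j$ converge uniformly. They satisfy
$$d(x,y)=\langle\xi(x),\zeta(y)\rangle,\qquad\|\xi\|^2,\|\zeta\|^2\le C\Gamma .\tag{7}$$

Since $d$ is symmetric and vanishes on the diagonal, $d(x,y)=-\frac12\langle\xi(x)-\xi(y),\zeta(x)-\zeta(y)\rangle$. Thus (a) holds with $\phi:=(\xi-\zeta)/\sqrt8$ and $\psi:=(\xi+\zeta)/\sqrt8$.

Let $\widehat\xi,\widehat\zeta$ be $\xi,\zeta$ minus their $\mu$-means. Then $d_\mu(x,y)=\langle\widehat\xi(x),\widehat\zeta(y)\rangle$, which exhibits $T_\mu$ as a product of two Hilbert–Schmidt operators. Hence $\|T_\mu\|_1\le C\Gamma$ and
$$\operatorname{tr}T_\mu=\int d_\mu(x,x)\,d\mu(x)=-D(\mu).$$

Under the hypothesis of (c), the first $j$ summands give an operator of rank $O(2^{\alpha j})$, and the others give an operator of trace norm $O(j2^{-j/60})$. Choose $j$ as large as possible so that this bound on the rank is at most $i/2$. Then the $i$th singular value of $T_\mu$ is $O(i^{-1}j2^{-j/60})$, as claimed. $\square$

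PROOF OF COROLLARY 2. In a space of negative type, $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for a Hilbert-valued map $\phi$, so $d_\mu(x,y)=-2\langle\widehat\phi(x),\widehat\phi(y)\rangle$. Under a finite first moment, $T_\mu$ is then again trace class with trace $-D(\mu)$. So in all cases, $T_\mu\otimes T_\nu$ is trace class with trace $D(\mu)D(\nu)$. By item (iv) of Lyons (2018), for separable spaces and finite first moments,
$$n\operatorname{dcov}(\theta_n)\Rightarrow\sum_i\lambda_i(Z_i^2-1)+D(\mu)D(\nu).$$
This gives (a).

By (7), $d(x,y)^2=\langle\xi(x)\otimes\xi(x),\zeta(y)\otimes\zeta(y)\rangle$. Thus the doubly centered kernel $b$ of $-d^2/2$ also defines a product of Hilbert–Schmidt operators. Computing the trace of its compression to a Borel set $B$ gives
$$\int_Bb(x,x)\,d\mu(x)=\sum_i\lambda_i\int_Be_i^2\,d\mu .$$
So $b(x,x)=\sum_i\lambda_ie_i(x)^2$ a.e. Also $b(x,y)=\sum_i\lambda_ie_i(x)e_i(y)$ a.e., and both series converge absolutely a.e. Now use $d(x,y)^2=b(x,x)+b(y,y)-2b(x,y)$. $\square$

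The reconstruction formula in (b) is that of Kroshnin, Stepanov and Trevisan (2022) and Lim and Mémoli (2022), who take the trace-class property as a hypothesis.

**(ix)** The first example is a self-similar relative of the Paley construction of Lyons (2018).

PROOF OF PROPOSITION 3(a). Let $\Omega:=(\mathbb F_2^2)^{\mathbb N}$ with its uniform product measure. Put $\delta(x,x'):=2^{-j}$ when $j\ge1$ is the first index with $x_j\ne x'_j$. Define
$$F(x,y):=\sum_{i\ge1}2^{-i}(-1)^{x_1\cdot y_1+\dots+x_i\cdot y_i}.$$
Then $F$ is symmetric, $|F|\le1$, and $|F(x,y)-F(x',y)|\le4\delta(x,x')$. Let $\mathscr X$ consist of two copies of $\Omega$ with equal masses. Use the distance $\delta$ within each copy and $1+F/4$ between the copies. This is a compact metric space with $N(\epsilon)=O(\epsilon^{-2})$. Centering changes an operator by one of finite rank, so it suffices to show that the operator with kernel $F$ is not trace class.

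Let $H$ be the operator with kernel $(-1)^{x\cdot y}$ for the uniform probability measure on $\mathbb F_2^2$. Its four singular values equal $1/2$, and $\langle H\mathbf 1,\mathbf 1\rangle=1/4$. Let $\Pi$ project onto $\mathbf 1^\perp$. Since $H$ has rank $4$, we have $\Pi H\Pi\ne0$.

Let $V_j$ be the space of functions of the first $j$ coordinates that have mean zero in the $j$th. The compression of $F$ to $V_j$ is
$$\Big(\sum_{i\ge j}2^{-i}4^{-(i-j)}\Big)H^{\otimes(j-1)}\otimes\Pi H\Pi ,$$
whose trace norm is $\frac47\|\Pi H\Pi\|_1$ for every $j$. The $V_j$ are mutually orthogonal, so $F$ is not trace class. $\square$

**(x)** The second example is a tree with one added vertex.

PROOF OF PROPOSITION 3(b). Take a complete binary tree of depth $R$ with edge lengths $1/R$, and one further vertex, the apex. For each leaf $v$ and each $i\in\{1,\dots,R\}$, add a point $(v,i)$. Join it to $v$ by an edge of length $1$ and to the apex by an edge of length $1+i/R$. This graph is planar. Let $\mu$ be uniform on the $n=R2^R$ added points. Their diameter is at most $4$, and for distinct points,
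$$d\big((v,i),(v',j)\big)=2+F_{t(v,v')}(i,j),\qquad F_t(i,j):=\frac{\min\{2t,\,i+j\}}R,$$
where $t(v,v')$ is the height of the lowest common ancestor. The constant $2$, the diagonal and the centering contribute at most $C$ to the trace norm. It remains to consider the kernel
$$F_{t(v,v')}=F_R-\sum_{h=0}^{R-1}\mathbf 1_{\{t(v,v')\le h\}}\,G_h,\qquad G_h:=F_{h+1}-F_h .$$

Let $E_h$ be conditional expectation given the ancestor at height $h$. The kernel $\mathbf 1_{\{t\le h\}}$ defines the operator $2^{h-R}E_h$ on the leaves. For $0\le l<R$, the range of $E_l-E_{l+1}$ has dimension $2^{R-l-1}$. Our operator therefore has $2^{R-l-1}$ orthogonal blocks equal to $-2^{l-R}W_l$, where $W_l:=\sum_{h\le l}2^{h-l}G_h$ acts on $L^2$ of the uniform probability measure on $\{1,\dots,R\}$. Since $G_l=W_l-W_{l-1}/2$, its trace norm is at least
$$\frac12\sum_l\|W_l\|_1\ge\frac13\sum_l\|G_l\|_1 .$$

For even $i,j$, we have $RG_l(i,j)=2\cdot\mathbf 1_{\{i+j>2l\}}$. When $R$ is large and $R/4\le l\le3R/4$, this contains twice a triangular matrix of ones of size $q\ge R/5$. That triangular matrix has singular values $\big(2\sin\frac{(2i-1)\pi}{4q+2}\big)^{-1}$ for $1\le i\le q$, whose sum is at least $(q\log q)/C$. Thus $\|G_l\|_1\ge(\log R)/(CR)$ for these $l$. For large $R$, we obtain
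$$\|T_\mu\|_1\ge(\log R)/C\ge(\log\log n)/C .$$

Finally, take such spaces, each with its apex, with parameters $R_i$ satisfying $\log R_i\ge8^i$. Scale the $i$th by $2^{-i}$, give it mass $2^{-i}$, and identify all the apices. The result is compact and has genus $0$. The compression of its uncentered distance operator to the $i$th piece has trace norm at least $4^{-i}(\log R_i)/C$ for large $i$, which is unbounded. $\square$
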